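# Short Proofs for Counterfactual Risk Assessments under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rambachan, Coston and Kennedy (2022) give four theorems on risk assessments built from confounded decisions: an oracle inequality, a regret bound, and convergence rates for estimated bounds on overall and on positive-class performance. We prove all four from two elementary lemmas. The main gain is in the last theorem, whose proof relied on linear programming duality and on empirical process theory for monotone functions. We bound the error of its sample linear-fractional program by a ratio of two sample averages, after which Markov's inequality gives the rate. The argument needs no uniform convergence, differentiability or margin condition. We also show by counterexample that the printed oracle inequality requires two corrections, and we prove it and the regret bound in corrected form.

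## 1 Introduction

A lender learns whether an applicant defaults only if the loan is granted. A court learns whether a defendant returns only if the defendant is released. When these decisions drew on unrecorded information, the data determine neither the risk of the outcome nor the accuracy of a score that predicts it.

Rambachan, Coston and Kennedy (2022), henceforth RCK, restrict how far the risks of selected and unselected cases may differ, and they estimate the resulting bounds. Their guarantees are four numbered theorems, each presented as a main result of its section. This paper gives short, self-contained proofs of all four and keeps their numbering.

### 1.1 Setting and background

The observations $O_i=(X_i,D_i,Y_i)$, $i=1,\dots,n$, are i.i.d. from a fixed law $\mathbb P$. The decision $D$ and the outcome $Y=Y(D)$ are binary. Put

$$\pi(x)=\mathbb P(D=1\mid X=x),\qquad \mu(x)=\mathbb P(Y=1\mid D=1,X=x).$$

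If the risk of unselected cases exceeds that of selected cases by $\delta(x)$, then the target regression $\mathbb P(Y(1)=1\mid X=x)$ equals

$$m_\delta(x)=\mu(x)+(1-\pi(x))\,\delta(x).$$

A score is audited through its *overall performance* $\mathbb E[\beta_0(X)+\beta_1(X)Y(1)]$ or its *positive-class performance* $\mathbb E[h(X)\mid Y(1)=1]$. Here $\beta_0,\beta_1,h$ are known functions. Mean square error is a measure of the first kind, and the true positive rate is one of the second.

### 1.2 Contributions

Our principal contribution concerns Theorem 4, which has by far the longest proof in RCK. The upper bound $\theta$ on positive-class performance is the supremum of a ratio over functions $\delta$. Its estimator $\hat\theta_k$ on fold $k$ maximizes a sample ratio with one variable per observation. In the notation introduced below, we show that

$$|\hat\theta_k-\theta|\ \le\ \frac{\big|\mathbb E_n^k[(h-\theta)\hat f_{\delta^*}]\big|}{\mathbb E_n^k[\hat f_{\underline\delta}]}\tag{1}$$

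whenever the denominator is positive. The function $\delta^*$ is *non-random*. The numerator estimates zero and the denominator estimates a positive constant, so only two ordinary doubly robust averages need to be controlled. One bias–variance identity handles these averages and also yields Theorems 1–3.

Our statements relate to those of RCK as follows.

- **Theorems 3 and 4** have the same estimators, nuisance conditions and conclusions. We state explicitly that $\beta_1$ and $h$ are bounded and that $\beta_0$ is square integrable. RCK's proofs use these conditions, and both theorems fail without the boundedness (Example B.3).
- **Theorem 1** is false as printed. The factor $1/\hat\pi$ must remain inside the smoothed remainder (Example B.1), and the pseudo-outcomes must be consistent (Example B.2). We prove the theorem with these corrections, which **Theorem 2** inherits.

As in those four theorems, the bounds on $\delta$ are known. We do not treat RCK's separate extensions to estimated bounds.

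### 1.3 Related work

The pseudo-outcome analysis follows Kennedy (2023), whose pointwise stability argument RCK extended to $L_2$. Our proof of Theorem 1 condenses that argument. The conditioning used for Theorem 3 is the usual one for cross-fitting (e.g., Chernozhukov et al., 2018). Theorem 2 rests on the classical comparison inequality for plug-in classifiers (e.g., Devroye, Györfi and Lugosi, 1996). We claim no new method for these three results.

For ratio bounds, one line of work first shows that the optimal weights are monotone (Aronow and Lee, 2013) and then proves uniform convergence over monotone weights (Kallus, Mao and Zhou, 2018). This is RCK's route. Tudball et al. (2020) derive a normal limit for discrete data from weak convergence of the whole ratio process.

A second line writes an optimal ratio as the zero of a parametric value function. This idea is due to Jagannathan (1966) and Dinkelbach (1967), and Lemma 5.1 is an elementary quantitative form of it. See Schaible (1976) for related error estimates. Scalar characterizations of causal bounds appear in Yadlowsky et al. (2018) and Ji, Lei and Spector (2023). Controlling the root of a monotone estimating equation through its values at fixed points goes back at least to Huber (1964).

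The closest work is Semenova, Khandamiryan and Korobka (2026). They observe that fixing a candidate ratio removes the coupling across covariates in RCK's program. They then obtain efficient estimators of principal-stratum bounds, using the derivative of the value function under regularity conditions. What we add is inequality (1) for RCK's own estimator, which needs neither that derivative nor a preliminary consistency argument. To our knowledge, Theorem 4 has not been proved this way before.

## 2 The sensitivity model and its pseudo-outcomes

Fix measurable functions $-1\le\underline\delta\le\overline\delta\le1$, and let $\Delta$ be the set of measurable functions lying between them. The mean outcome sensitivity model asserts that $\delta\in\Delta$. The target regression then lies between $m_{\underline\delta}$ and $m_{\overline\delta}$.

The sample is divided into folds independently of the data. On a given fold we use estimates $\hat\mu,\hat\pi$ fitted outside it. The following conditions of RCK hold throughout.

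**Assumption 2.1.** We have $c:=\mathbb E[m_{\underline\delta}(X)]>0$. For some $\epsilon>0$, both $\pi(X)\ge\epsilon$ and $\hat\pi(X)\ge\epsilon$ almost surely.

**Notation:** We write $\|\cdot\|$ for the $L_2(\mathbb P)$ norm with fitted functions held fixed, and $\mathbb E_n^k$ for the average over fold $k$. For a given fold, $\mathcal T$ is the $\sigma$-field generated by the fold assignment, the data outside the fold, and the fitted functions. The $\sigma$-field $\mathcal F$ adds the covariates inside the fold.

We repeatedly use Markov's inequality in conditional form. If $Z\ge0$ and $A$ is a conditional expectation of $Z$, then $\mathbb P(Z>MA)\le1/M$ for every $M>0$. Hence $Z=O_{\mathbb P}(A)$.

The doubly robust pseudo-outcome is

$$f_\delta(O)=\mu(X)+\frac{D}{\pi(X)}\{Y-\mu(X)\}+(1-D)\,\delta(X),$$

and it satisfies $\mathbb E[f_\delta\mid X]=m_\delta(X)$. Let $\hat f_\delta$ be the same expression with $\hat\mu,\hat\pi$ in place of $\mu,\pi$.

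**Lemma 2.1.** *For each observation $i$ in the fold,*

$$\hat f_\delta(O_i)-f_\delta(O_i)=b(X_i)+\xi_i,\qquad b=\frac{(\hat\pi-\pi)(\hat\mu-\mu)}{\hat\pi}.$$

*Given $\mathcal F$, the $\xi_i$ are independent with mean zero and variance $v(X_i)$, where*

$$v\le\epsilon^{-3}\{(\hat\pi-\pi)^2+(\hat\mu-\mu)^2\}.$$

The proofs of all lemmas and theorems are in Appendix A.

## 3 Learning the bounds on the target regression

Fix one fold and $\delta\in\{\underline\delta,\overline\delta\}$, and drop the subscript $\delta$. Let $\widehat{\mathbb E}_n[\cdot]$ be a procedure that regresses its argument on $X$ within the fold. The DR-Learner, its oracle version and the smoothed bias are

$$\hat m=\widehat{\mathbb E}_n[\hat f],\qquad \tilde m=\widehat{\mathbb E}_n[f],\qquad \tilde b=\widehat{\mathbb E}_n[b].$$

The oracle risk $R_{\rm or}^2=\mathbb E\|\tilde m-m\|^2$ is taken to be positive and finite.

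RCK call the procedure *$L_2$-stable* for a distance $\rho$ if $\rho(\hat f,f)=o_{\mathbb P}(1)$ implies $\|\hat m-\tilde m-\tilde b\|=o_{\mathbb P}(R_{\rm or})$. This hypothesis carries much of their conclusion, so we also treat linear smoothers without assuming it.

A *linear smoother* has the form $\widehat{\mathbb E}_n[f](x)=\sum_iw_i(x)f(O_i)$, with $\mathcal F$-measurable, square-integrable weight functions $w_i$. For such a smoother, put $\sigma^2(x)=\operatorname{Var}(f\mid X=x)$ and

$$V_n=\sum_i\|w_i\|^2v(X_i),\qquad S_n=\sum_i\|w_i\|^2\sigma^2(X_i).$$

**Theorem 1.** *Suppose that either*

*(a) the procedure is $L_2$-stable for $\rho$ and $\rho(\hat f,f)=o_{\mathbb P}(1)$; or*

*(b) the procedure is a linear smoother and $V_n=o_{\mathbb P}(S_n)$.*

*Then*

$$\|\hat m-m\|=\|\tilde m-m+\tilde b\|+o_{\mathbb P}(R_{\rm or})\ \le\ \|\tilde m-m\|+\|\tilde b\|+o_{\mathbb P}(R_{\rm or}).\tag{2}$$

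*If also $\|\tilde b\|=o_{\mathbb P}(R_{\rm or})$, then $\hat m$ is oracle efficient, that is, $\|\hat m-\tilde m\|=o_{\mathbb P}(R_{\rm or})$.*

Case (b) covers the conditions of RCK's Proposition B.1. Those conditions concern averages with weights proportional to $\|w_i\|^2$. They require the average of $(b^2+v)(X_i)$ to be $o_{\mathbb P}(1)$ and the reciprocal of the average of $\sigma^2(X_i)$ to be $O_{\mathbb P}(1)$. Together these give $V_n=o_{\mathbb P}(S_n)$.

RCK print the remainder as $\tilde R=\widehat{\mathbb E}_n[r]$, where $r=(\hat\pi-\pi)(\hat\mu-\mu)$. Although $|b|\le|r|/\epsilon$, smoothing can cancel $r$ without cancelling $b$. For linear smoothers, the valid comparison is

$$|\tilde b(x)|\le\epsilon^{-1}\sum_i|w_i(x)|\,|r(X_i)|.$$

The right side equals $\epsilon^{-1}|\tilde R(x)|$ when the weights are nonnegative and $r$ has constant sign.

## 4 Regret of the plug-in recommendations

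Let $u_{11},u_{10},u_{00},u_{01}$ be known nonnegative functions of $x$ that sum to one, and put $a=u_{11}+u_{10}$. The worst-case utility of a rule $d:\mathcal X\to\{0,1\}$ is

$$\underline U(d)=\inf_{\delta\in\Delta}\mathbb E\big[(u_{10}-a\,m_\delta)\,d+\{(1-a)m_\delta-u_{00}\}(1-d)\big].$$

We apply the same regression procedure to both endpoints. The plug-in rule is $\hat d=1\{\hat G\ge0\}$, where

$$\hat G=u_{10}+u_{00}-a\,\hat m_{\overline\delta}-(1-a)\,\hat m_{\underline\delta}.$$

**Theorem 2.** *Suppose the hypothesis of Theorem 1 holds at both endpoints, with oracle risks $\overline R_{\rm or}^{\,2}$ and $\underline R_{\rm or}^2$. Then*

$$\sup_d\underline U(d)-\underline U(\hat d)\le\|\tilde m_{\overline\delta}-m_{\overline\delta}\|+\|\tilde m_{\underline\delta}-m_{\underline\delta}\|+\|\tilde b\|+o_{\mathbb P}(\overline R_{\rm or}+\underline R_{\rm or}).$$

RCK display the squared regret on the left. The form above is at least as strong whenever the regret is at most one. This is always so when the two endpoints take values in $[0,1]$.

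## 5 Auditing an existing risk assessment

We now use a fixed number $K$ of folds, with sizes satisfying $n_k/n\to1/K$ in probability. This covers both equal folds and independent uniform fold labels. Inside $\mathbb E_n^k$, the pseudo-outcome uses the estimates $\hat\mu_{-k},\hat\pi_{-k}$ fitted outside fold $k$. Put

$$R_k=\|\hat\mu_{-k}-\mu\|\,\|\hat\pi_{-k}-\pi\|.$$

**Assumption 5.1.** For each $k$, $\|\hat\mu_{-k}-\mu\|=o_{\mathbb P}(1)$ and $\|\hat\pi_{-k}-\pi\|=o_{\mathbb P}(1)$.

For a function $g$ of $x$, define

$$\delta[g]=\overline\delta\,1\{g>0\}+\underline\delta\,1\{g\le0\}.$$

Both $m_\delta$ and $\hat f_\delta$ are nondecreasing in $\delta$, because $1-\pi\ge0$ and $1-D\ge0$. Hence, pointwise and for every admissible value of $\delta$,

$$g\,m_\delta\le g\,m_{\delta[g]}\qquad\text{and}\qquad g\,\hat f_\delta\le g\,\hat f_{\delta[g]}.\tag{3}$$

A linear objective therefore has the same maximizer in the population and in every sample.

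### 5.1 Bounds on overall performance

By (3), the upper and lower bounds on overall performance are $\psi_+$ and $\psi_-$, where

$$\psi_\pm=\mathbb E[Z_\pm],\qquad Z_\pm=\beta_0+\beta_1f_{\delta[\pm\beta_1]}.$$

RCK estimate them by

$$\hat\psi_\pm=\sum_{k=1}^K\frac{n_k}{n}\,\mathbb E_n^k\big[\beta_0+\beta_1\hat f_{\delta[\pm\beta_1]}\big].$$

**Theorem 3.** *Let Assumption 5.1 hold. For every fixed bounded $g$, fixed $\delta\in\Delta$ and fold $k$,*

$$\mathbb E_n^k[g\hat f_\delta]=\mathbb E_n^k[gf_\delta]+O_{\mathbb P}(R_k)+o_{\mathbb P}(n^{-1/2}).\tag{4}$$

*Consequently, if $\beta_0$ is square integrable and $\beta_1$ is bounded, then*

$$|\hat\psi_\pm-\psi_\pm|=O_{\mathbb P}\Big(n^{-1/2}+\sum_kR_k\Big).$$

*If in addition every $R_k=o_{\mathbb P}(n^{-1/2})$, then $\sqrt n\,(\hat\psi_+-\psi_+,\ \hat\psi_--\psi_-)$ converges in distribution to $\mathcal N(0,\Sigma)$, where $\Sigma$ is the covariance matrix of $(Z_+,Z_-)$.*

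### 5.2 Bounds on positive-class performance

Let $\Delta_n$ be the box of vectors with $\underline\delta(X_i)\le\delta_i\le\overline\delta(X_i)$. For such a vector, $\hat f_\delta(O_i)$ uses $\delta_i$ in place of $\delta(X_i)$. The upper bound and RCK's estimator of it are

$$\theta=\sup_{\delta\in\Delta}\frac{\mathbb E[h\,m_\delta]}{\mathbb E[m_\delta]},\qquad \hat\theta_k=\max_{\delta\in\Delta_n}\frac{\mathbb E_n^k[h\hat f_\delta]}{\mathbb E_n^k[\hat f_\delta]},\qquad \hat\theta=\frac1K\sum_{k=1}^K\hat\theta_k.$$

The lower bound and its estimator use the infimum and the minimum.

The smallest sample denominator is $\hat c_k=\mathbb E_n^k[\hat f_{\underline\delta}]$. The proof shows that $\mathbb P(\hat c_k>0)\to1$, so the estimators may be defined arbitrarily when $\hat c_k\le0$.

**Lemma 5.1.** *Let $N$ and $Q$ be real functions on a nonempty set, with $0<q_0\le Q\le q_1<\infty$ and $\tau=\sup N/Q$ finite. For every real $t$,*

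$$q_0\,|\tau-t|\ \le\ \big|\sup\,(N-tQ)\big|\ \le\ q_1\,|\tau-t|.$$

We apply this lemma to the *sample* program with $t$ equal to the *population* value $\theta$. The middle term is then a linear problem, which (3) solves explicitly.

**Theorem 4.** *Let Assumption 5.1 hold and let $h$ be bounded. Then (1) holds on the event $\{\hat c_k>0\}$, with $\delta^*=\delta[h-\theta]$, and*

$$|\hat\theta-\theta|=O_{\mathbb P}\Big(n^{-1/2}+\sum_kR_k\Big).$$

*The estimator of the lower bound converges to the lower bound at the same rate.*

## 6 Connections to existing proofs

RCK prove Theorem 4 by bounding a difference of suprema by a supremum of differences. They must then control the sample ratio uniformly in $\delta$. The class $\Delta$ is too large for this, so they first reduce it to monotone functions of $h$. Inequality (1) makes both stages unnecessary.

| Step | RCK | This paper |
|---|---|---|
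| Remove the ratio | Charnes–Cooper transformation | Lemma 5.1 |
| Locate the optimizers | Finite- and infinite-dimensional duality, complementary slackness | The sign rule (3) |
| Control the error uniformly in $\delta$ | Rademacher complexity, contraction, Dudley's integral, entropy of monotone functions | Not needed |
| Control the nuisance estimates | Their Lemmas B.2, B.4 and B.5 | Lemma 2.1 and Markov's inequality |

An argument that linearizes the value function $t\mapsto\sup_\delta\mathbb E[(h-t)m_\delta]$ needs its derivative at $\theta$. That derivative can fail to exist when $h(X)$ has an atom at $\theta$, a case that Theorem 4 includes. Lemma 5.1 covers this case with no extra work. When there is no such atom, a few more lines give a normal limit (Proposition B.1).

## 7 Conclusion

The four theorems follow from a bias–variance identity for the pseudo-outcome and an inequality for optimal ratios. In particular, the rate for positive-class performance is a consequence of the rate for overall performance, applied with the weights $h-\theta$ and $1$. The reduction relies on the common maximizer in (3), a property that would have to be checked again for estimated bounding functions.

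## A Proofs of the main results

### A.1 Section 2: proof of Lemma 2.1

Subtracting the two pseudo-outcomes gives

$$\hat f_\delta-f_\delta=D(Y-\mu)\Big(\frac1{\hat\pi}-\frac1\pi\Big)+(\hat\mu-\mu)\Big(1-\frac D{\hat\pi}\Big)=b+\xi,$$

where

$$\xi=-\frac{\hat\pi-\pi}{\pi\hat\pi}\,D(Y-\mu)-\frac{\hat\mu-\mu}{\hat\pi}\,(D-\pi).$$

Given $\mathcal F$, the observations in the fold are independent and the two fractions are constants. The variables $D(Y-\mu)$ and $D-\pi$ have conditional mean zero, with variances $\pi\mu(1-\mu)$ and $\pi(1-\pi)$. They are conditionally uncorrelated, since their product is $(1-\pi)D(Y-\mu)$. Thus

$$v=\frac{\mu(1-\mu)(\hat\pi-\pi)^2}{\pi\hat\pi^2}+\frac{\pi(1-\pi)(\hat\mu-\mu)^2}{\hat\pi^2},$$

and the bound follows from $\pi,\hat\pi\ge\epsilon$. ∎

### A.2 Section 3: proof of Theorem 1

Put $T=\hat m-\tilde m-\tilde b$. By the triangle inequality, every claim follows from

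$$\|T\|=o_{\mathbb P}(R_{\rm or}).\tag{5}$$

In case (a), this is the stability hypothesis, since Lemma 2.1 identifies $b$ as the conditional bias of $\hat f$.

In case (b), Lemma 2.1 gives $T(x)=\sum_iw_i(x)\xi_i$. Given $\mathcal F$, both $T(x)$ and $\tilde m(x)$ are sums of independent terms, and $T(x)$ is centered. Adding variances and integrating over $x$ yields

$$\mathbb E\big[\|T\|^2\mid\mathcal F\big]=V_n,\qquad \mathbb E\big[\|\tilde m-m\|^2\mid\mathcal F\big]\ge S_n.$$

The second relation gives $\mathbb E[S_n]\le R_{\rm or}^2$. By Markov's inequality, $\|T\|^2=O_{\mathbb P}(V_n)$ and $S_n=O_{\mathbb P}(R_{\rm or}^2)$. Since $V_n=o_{\mathbb P}(S_n)$, (5) follows. ∎

### A.3 Section 4: proof of Theorem 2

The infimum defining $\underline U(d)$ is attained pointwise at $\delta=d\,\overline\delta+(1-d)\underline\delta$. Hence $\underline U(d)=\underline U(0)+\mathbb E[Gd]$, where

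$$G=u_{10}+u_{00}-a\,m_{\overline\delta}-(1-a)\,m_{\underline\delta}.$$

The rule $d^*=1\{G\ge0\}$ is therefore optimal. Since $\hat G\,(d^*-\hat d)\le0$ pointwise, the regret satisfies

$$\int G\,(d^*-\hat d)\,d\mathbb P\le\int(G-\hat G)(d^*-\hat d)\,d\mathbb P\le\|G-\hat G\|.$$

The function $\tilde b$ is the same at both endpoints, so

$$G-\hat G=a\,(\tilde m_{\overline\delta}-m_{\overline\delta}+T_{\overline\delta})+(1-a)(\tilde m_{\underline\delta}-m_{\underline\delta}+T_{\underline\delta})+\tilde b.$$

Now use $0\le a\le1$, the triangle inequality and (5). ∎

### A.4 Section 5: auditing an existing risk assessment

#### A.4.1 Proof of Theorem 3

By Lemma 2.1, $\mathbb E_n^k[g(\hat f_\delta-f_\delta)]=\mathbb E_n^k[gb]+\mathbb E_n^k[g\xi]$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[\,|\mathbb E_n^k[gb]|\ \big|\ \mathcal T\big]\le\|g\|_\infty R_k/\epsilon.$$

The variance bound in Lemma 2.1 and Assumption 5.1 give

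$$\mathbb E\big[(\mathbb E_n^k[g\xi])^2\ \big|\ \mathcal T\big]\le\frac{\|g\|_\infty^2}{n_k\epsilon^3}\big(\|\hat\pi_{-k}-\pi\|^2+\|\hat\mu_{-k}-\mu\|^2\big)=o_{\mathbb P}(1/n).$$

Markov's inequality now proves (4).

Take $g=\beta_1$ in (4) and sum over the folds with weights $n_k/n$. This gives

$$\hat\psi_\pm-\psi_\pm=\frac1n\sum_{i=1}^n\{Z_\pm(O_i)-\mathbb E Z_\pm\}+O_{\mathbb P}\Big(\sum_kR_k\Big)+o_{\mathbb P}(n^{-1/2}).$$

Each $f_\delta$ is bounded, so $Z_\pm$ is square integrable. The central limit theorem gives both remaining claims. ∎

#### A.4.2 Proof of Lemma 5.1

Put $s=N/Q-t$, so that $N-tQ=Qs$ and $\sup s=\tau-t$. Then

$$\min(q_0s,q_1s)\le N-tQ\le\max(q_0s,q_1s).$$

Both outer expressions are continuous increasing functions of $s$. Taking suprema shows that $\sup(N-tQ)$ lies between $q_0(\tau-t)$ and $q_1(\tau-t)$. ∎

#### A.4.3 Proof of Theorem 4

Put $g=h-\theta$ and $\delta^*=\delta[g]$. The population denominators lie in $[c,2]$, so $\theta$ is finite, and $g$ is bounded and non-random.

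Apply Lemma 5.1 to the population program with $t=\theta$. Together with (3), it gives

$$0=\sup_{\delta\in\Delta}\mathbb E[g\,m_\delta]=\mathbb E[g\,m_{\delta^*}]=\mathbb E[gf_{\delta^*}].\tag{6}$$

On $\{\hat c_k>0\}$, apply the lemma to the sample program with the same $t$ and with $q_0=\hat c_k$. Together with (3), it gives

$$\hat c_k\,|\hat\theta_k-\theta|\le\Big|\max_{\delta\in\Delta_n}\mathbb E_n^k[g\hat f_\delta]\Big|=\big|\mathbb E_n^k[g\hat f_{\delta^*}]\big|.$$

This is (1).

By (4), (6) and Chebyshev's inequality, the right side is $O_{\mathbb P}(n^{-1/2}+R_k)$. Applying (4) with weight $1$ and $\delta=\underline\delta$ gives $\hat c_k=c+o_{\mathbb P}(1)$, and $c>0$. Hence $|\hat\theta_k-\theta|=O_{\mathbb P}(n^{-1/2}+R_k)$. Averaging over $k$ proves the claim for the upper bound. Replacing $h$ by $-h$ proves it for the lower bound. ∎

## B Additional results

Nothing in this appendix is used in Appendix A.

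### B.1 Why the statements must be qualified

In all three examples, $\pi=\mu=1/2$ and $\underline\delta=\overline\delta=0$. Thus $m=1/2$ and $\sigma^2=1/2$.

In the first two, $X$ is uniform on $\{-1,1\}$ and the second stage is the sample mean over a fold of size $\ell\to\infty$. Then $R_{\rm or}^2=1/(2\ell)$. By Section A.2, this smoother is $L_2$-stable for the distance in RCK's Proposition B.1. Both examples have $\hat\pi\in[1/4,3/4]$, so they satisfy the printed hypotheses of RCK's Theorem 1.

**Example B.1** (The remainder must contain $1/\hat\pi$). Let $t=\ell^{-1/8}/4$, $\hat\pi(x)=1/2+tx$ and $\hat\mu(x)=1/2+t$. Both estimates are uniformly consistent. With $\bar X$ the fold mean of $X$,

$$\tilde R=t^2\bar X=o_{\mathbb P}(R_{\rm or}),\qquad \tilde b=\frac{2t^2\bar X-4t^3}{1-4t^2}.$$

By the equality in (2), $\|\hat m-m\|=(1+o_{\mathbb P}(1))\,\ell^{-3/8}/16$. For every constant $C$, however, $\|\tilde m-m\|+C\|\tilde R\|=O_{\mathbb P}(\ell^{-1/2})$. The printed bound and the printed criterion for oracle efficiency therefore both fail. ▲

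**Example B.2** (Consistency is needed). Let $\hat\pi=1/2$ and $\hat\mu=0$. Then $\tilde b=\tilde R=0$, while $\hat f=2DY$ has variance $3/4$. In distribution,

$$\sqrt\ell\,\|\hat m-m\|\to|\mathcal N(0,3/4)|,\qquad \sqrt\ell\,\|\tilde m-m\|\to|\mathcal N(0,1/2)|.$$

The first limit is strictly stochastically larger. This rules out $\|\hat m-m\|\le\|\tilde m-m\|+o_{\mathbb P}(R_{\rm or})$. ▲

**Example B.3** (Boundedness cannot be dropped). Let $X$ be uniform on $(0,1)$, $\beta_0=0$ and $\beta_1(x)=h(x)=\log(1/x)$. This weight has moments of all orders. On every fold take

$$\hat\pi(x)=\hat\mu(x)=\tfrac12+\tfrac14\,1\{x\le n^{-1/2}\}.$$

Then $R_k=n^{-1/2}/16$, but $\mathbb E[hb]\ge n^{-1/2}(\log n)/24$.

The functions $\hat f$ are non-random and uniformly bounded. Chebyshev's inequality therefore gives

$$\mathbb E_n^k[h\hat f]=\mathbb E[hm]+\mathbb E[hb]+O_{\mathbb P}(n^{-1/2}),\qquad \mathbb E_n^k[\hat f]=\tfrac12+O_{\mathbb P}(n^{-1/2}).$$

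Neither $\hat\psi_+$ nor $\hat\theta$ has error $O_{\mathbb P}(n^{-1/2}+\sum_kR_k)$. ▲

### B.2 A normal limit for the positive-class bound

The no-atom condition below parallels those of Holzmann and Klar (2016) for expectiles and Tudball et al. (2020) for discrete ratio bounds. For a true positive rate at a fixed threshold, $h$ is binary, so the condition holds whenever $0<\theta<1$.

**Proposition B.1.** *In the setting of Theorem 4, suppose that $\mathbb P(h(X)=\theta)=0$ and that every $R_k=o_{\mathbb P}(n^{-1/2})$. Put $q=\mathbb E[m_{\delta^*}]$. Then, in distribution,*

$$\sqrt n\,(\hat\theta-\theta)\to\mathcal N\big(0,\ \operatorname{Var}\{(h-\theta)f_{\delta^*}\}/q^2\big).$$

*Proof.* Work on $\{\hat c_k>0\}$. Put

$$A_k=\mathbb E_n^k[(h-\theta)\hat f_{\delta^*}],\qquad Q_k(t)=\mathbb E_n^k[\hat f_{\delta[h-t]}].$$

Since $\delta^*$ is feasible in the sample program, $\hat\theta_k-\theta\ge A_k/Q_k(\theta)$.

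Lemma 5.1 at $t=\hat\theta_k$, together with (3), gives $\mathbb E_n^k[(h-\hat\theta_k)\hat f_{\delta[h-\hat\theta_k]}]=0$. A second use of (3) then gives

$$(\hat\theta_k-\theta)\,Q_k(\hat\theta_k)=\mathbb E_n^k\big[(h-\theta)\hat f_{\delta[h-\hat\theta_k]}\big]\le A_k.$$

Thus $\hat\theta_k-\theta$ lies between $A_k/Q_k(\theta)$ and $A_k/Q_k(\hat\theta_k)$.

By (4), $Q_k(\theta)\to q\ge c$ in probability. Since $\hat\theta_k$ is consistent, for each $s>0$ we have, with probability tending to one,

$$|Q_k(\hat\theta_k)-Q_k(\theta)|\le2\,\mathbb E_n^k\big[1\{|h-\theta|\le s\}\big]=2\,\mathbb P(|h(X)-\theta|\le s)+o_{\mathbb P}(1).$$

Letting $s\downarrow0$ shows that $Q_k(\hat\theta_k)\to q$ in probability as well. Since $A_k=O_{\mathbb P}(n^{-1/2})$, (4) gives

$$\hat\theta_k-\theta=q^{-1}\,\mathbb E_n^k[(h-\theta)f_{\delta^*}]+o_{\mathbb P}(n^{-1/2}).$$

Average over the folds. Replacing the weights $1/K$ by $n_k/n$ changes the result by $o_{\mathbb P}(n^{-1/2})$. The claim follows from (6) and the central limit theorem. ∎
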